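# THE MEMORY COST OF WEIGHTS IN ONLINE LOW-RANK APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much memory is needed for online weighted low-rank approximation (WLRA). In each of $T$ rounds, a learner commits to a rank-$k$ subspace of $\mathbb{R}^d$. It then receives a vector of norm at most one, with entrywise weights in $[1/\kappa,1]$, and pays the weighted squared distance from the vector to its subspace. Without weights, one $d\times d$ matrix is enough memory for optimal regret. We show that with weights no comparable summary exists.

Fix any $\kappa>1$ and $k\ge1$, and let $d$ be both $\omega(\log T)$ and $T^{o(1)}$. We prove that the optimal expected regret of learners with $S$ bits of memory, on streams fixed in advance, is $T^{1\pm o(1)}/\sqrt{\min\{S,T\}}$. In particular, regret $T^{1/2+o(1)}$ requires $T^{1-o(1)}$ bits, essentially the cost of recording the whole stream. The lower bound is unconditional and holds for i.i.d. streams of standard basis vectors. The upper bound runs multiplicative weights on a coreset and takes exponential time. It also shows that one more dimension removes the obstacle: a learner playing rank $k+1$ has regret $O(kd^2\log(\kappa dT))$ against rank $k$ using $\operatorname{poly}(\kappa,d,\log T)$ bits.

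## 1 INTRODUCTION

Data streams are often too long to store, and low-rank approximation is a standard way to summarize them. For the Frobenius norm, the best rank-$k$ approximation of a matrix $\mathbf A$ comes from its singular value decomposition (Eckart & Young, 1936). The optimal subspace depends only on $\mathbf A^\top\mathbf A$, however many rows $\mathbf A$ has. When entries differ in reliability, one instead minimizes the weighted objective $\sum_{t,i}W_{t,i}(A_{t,i}-(\mathbf{UV})_{t,i})^2$ over rank-$k$ factorizations (Srebro & Jaakkola, 2003).

We consider the *online* form of this objective. In round $t$ the learner chooses a subspace $V_t$ of dimension at most $k$. It then sees a row $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ and weights $w_t\in[1/\kappa,1]^d$, and pays $\ell_t(V_t)$, where

$$\ell_t(V)=\ell(V;x_t,w_t)=\min_{v\in V}\sum_{i=1}^d w_{t,i}(x_{t,i}-v_i)^2\in[0,1].$$

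Its regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\ell_t(V_t)-\mathcal C,\qquad \mathcal C=\min_{\dim V=k}\sum_{t=1}^T\ell_t(V).$$

Thus $\mathcal C$ is the optimum of the offline weighted objective.

Sublinear regret follows by treating subspaces as experts and running the Multiplicative Weights Update Algorithm (MWUA). The paper *Online Low-Rank Approximation via Adaptive Spherical Partitioning*, henceforth ASP, takes this approach. It competes with $(1+\varepsilon)\mathcal C$, keeps a coreset of $\tilde O(k/\varepsilon^2)$ rows as a summary of the past, and outlines an extension to weights. Gogate et al. (2026) develop the approach for the weighted loss above.

For unweighted data, the memory need not grow with the accuracy. Optimal regret is attainable with one $d\times d$ matrix (Warmuth & Kuzmin, 2008; Nie et al., 2013), and nearly optimal regret with memory linear in $d$ (arXiv:2612.21107). It is natural to ask whether a weighted learner can also summarize its past, at least when the weights are nearly equal and computation is free. We show that it cannot, and we determine how regret depends on memory.

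**Paper organization.** Section 2 states our results. Section 3 gives the algorithm and Section 4 the lower bound, which is the main part of the work. Appendix A discusses related work, Appendix B collects the standard facts that we use, and Appendix C contains all proofs.

## 2 OUR CONTRIBUTIONS

An *$S$-bit learner* carries a state $M_t\in\{0,1\}^S$ between rounds, starting from a fixed $M_0$. It chooses $V_t$ from $M_{t-1}$, and computes $M_t$ from $(M_{t-1},x_t,w_t)$. Both rules may depend on $t$ and on a free random tape. Time and workspace within a round are unrestricted. Let $\mathcal R(T,S)$ be the smallest worst-case expected regret of such a learner over streams fixed in advance.

**The memory–regret tradeoff.** Our main result determines $\mathcal R$ up to subpolynomial factors.

**Theorem 2.1.** *Fix $\kappa>1$ and $k\ge1$. Suppose that $d/\log T\to\infty$ and $d=T^{o(1)}$. Then, uniformly over $S\ge1$,*

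$$\mathcal R(T,S)=\frac{T^{1\pm o(1)}}{\sqrt{\min\{S,T\}}}.$$

For example, take $k=1$, $d=\lceil\log^2T\rceil$, and weights that differ by at most one percent. Regret $T^{1/2+o(1)}$ then requires $T^{1-o(1)}$ bits. With equal weights, $\operatorname{polylog}T$ bits suffice. The theorem also shows that the $\varepsilon^{-2}$ size of a coreset is not a weakness of that method: for polynomially small $\varepsilon$, no other use of memory improves the exponent (Corollary 4.2).

**The roles of rank and dimension.** Both hypotheses behind the lower bound are needed. If the learner may play rank $k+1$, its memory and regret become polynomial in $\kappa$, $d$ and $\log T$ (Corollary 3.4). If $k$ and $\kappa$ are fixed and $d=o(\log T)$, then $T^{o(1)}$ bits give regret $T^{1/2+o(1)}$ at rank $k$ (Proposition 3.5). The transition therefore occurs at $d=\Theta(\log T)$.

**Noisy parities with bounded memory.** We hide a parity with bias $\rho$ in the weights. To obtain the correct exponent, we need to show that learning this parity takes about $\rho^{-2}$ bits. Garg et al. (2021) proved a bound linear in $1/\rho$ and conjectured a quadratic one. Theorem 4.3 gives the exponent $2$, up to an arbitrarily small loss, when $\rho$ is polynomially small in $T$ and the parity has length at least a large constant times $\log T$. This suffices here, although it does not settle their full conjecture.

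**Scope.** The lower bound holds for all larger $d$ as well, but we do not determine the optimal polynomial dependence on $d$. Our algorithms enumerate a net and are not time-efficient. Throughout, a row is reconstructed by weighted least squares. Applying the weights only after an unweighted orthogonal projection gives a different loss, to which our lower bound does not apply.

## 3 ALGORITHM

The algorithm combines MWUA over a net of subspaces with a coreset sampled by online leverage scores. It works in phases. A phase ends once every subspace in the net has lost enough to pay for a restart. Within a phase, subspaces with very large loss are discarded, which keeps the importance-weighted losses of the others in $[0,1]$.

Write $\Lambda=\log_2(2\kappa dT)$. By Lemma B.1, we may round the input to $O(\Lambda)$ bits per entry and use a net $\mathcal N$ of $k$-dimensional subspaces with $\ln|\mathcal N|\le\Delta$, where $\Delta=\Theta(kd\Lambda)$. Let $\mathbf P_V$ be the orthogonal projector onto $V$. Given the Gram matrix $\mathbf G$ of the current phase, let

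$$u(V)=\operatorname{tr}\big((\mathbf I-\mathbf P_V)\mathbf G\big)$$

be the unweighted loss of $V$ in that phase.

---

**Algorithm 1** Phased MWUA on a Coreset

---

**Input:** $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/3$, $\theta=\kappa\Delta/\eta^2$ and $K=\kappa(\theta+1)+d$.

1: $\mathbf G\leftarrow0$, $\mathcal Q\leftarrow\emptyset$
2: **for** $t=1$ to $T$ **do**
3: &emsp; Call $V\in\mathcal N$ *live* if $u(V)\le\kappa(\theta+1)$
4: &emsp; Draw a live $V_t$, with $\Pr[V_t=V]\propto\exp\big(-\eta\sum_{(x,w,\pi)\in\mathcal Q}\ell(V;x,w)/\pi\big)$
5: &emsp; Receive $(x_t,w_t)$
6: &emsp; Round $\min\{1,Kx_t^\top(\mathbf I+\mathbf G)^{-1}x_t\}$ up to a positive multiple $\pi_t$ of $1/T$
7: &emsp; With probability $\pi_t$, append $(x_t,w_t,\pi_t)$ to the list $\mathcal Q$
8: &emsp; $\mathbf G\leftarrow\mathbf G+x_tx_t^\top$
9: &emsp; **if** $\min_{V\in\mathcal N}u(V)>\theta$ **then** end the phase: $\mathbf G\leftarrow0$, $\mathcal Q\leftarrow\emptyset$

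---

Put $B=2Kd\ln(1+T)+1$. If $|\mathcal Q|$ ever reaches $6B$, the algorithm plays a fixed subspace from then on. Its memory bound therefore holds with certainty.

**Theorem 3.1.** *For every $\kappa\ge1$ and every stream fixed in advance, Algorithm 1 has expected loss at most $(1+\varepsilon)\mathcal C+O(kd\Lambda/\varepsilon)$. It uses $O(\kappa^2kd^3\Lambda^3/\varepsilon^2)$ bits.*

### 3.1 CORESET SIZE AND REGRET BOUND

The phases, the live sets and the probabilities $\pi_t$ depend only on the stream. Each phase can therefore be analyzed separately.

**Lemma 3.2.** *If $V$ is live in round $t$, then $\ell_t(V)\le\pi_t$. In every phase, $\sum_t\pi_t\le B$.*

For a phase $J$, let $\mathcal C_J=\min_{V\in\mathcal N}\sum_{t\in J}\ell_t(V)$.

**Lemma 3.3.** *Without the cap on $|\mathcal Q|$, the expected loss in phase $J$ is at most $(1+\eta)(\mathcal C_J+\Delta/\eta)$. Every phase except possibly the last has $\mathcal C_J\ge\Delta/\eta^2$.*

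### 3.2 TWO SETTINGS WITH SMALL MEMORY

Adding a random coordinate axis to a subspace removes at least a $1/d$ fraction of its loss in expectation. This pays for the factor $1+\varepsilon$ when $\varepsilon=1/d$.

**Corollary 3.4.** *A learner playing subspaces of dimension at most $k+1$ achieves expected loss $\mathcal C+O(kd^2\Lambda)$ on every fixed stream, using $O(\kappa^2kd^5\Lambda^3)$ bits.*

In very low dimension, one can instead store a polynomial approximation to the cumulative loss.

**Proposition 3.5.** *Let $n=\lceil\kappa\ln(\kappa T)\rceil$. A rank-$k$ learner achieves expected regret $O(\sqrt{kdT\Lambda})$ on every fixed stream, using $O(n\Lambda)\binom{kd+2n}{kd}$ bits. For fixed $\kappa$ and $kd=o(\log T)$, this is $T^{o(1)}$ bits.*

## 4 LOWER BOUND

**Theorem 4.1.** *For every $\kappa>1$ and $\delta\in(0,1)$ there are constants $C,T_0$ with the following property. Let $T\ge T_0$, $k\ge1$, $d\ge Ck\log T$ and $S\ge1$. Every $S$-bit rank-$k$ learner has*

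$$\mathbb E[\mathrm{Regret}_T]\ge\frac{T^{1-\delta}}{\sqrt S}$$

*on some i.i.d. stream in which each $x_t$ is a standard basis vector and each $w_t$ lies in $\{1/\kappa,1\}^d$.*

Since $\mathcal C\le T$, the following is immediate.

**Corollary 4.2.** *Under the same hypotheses, a learner whose expected loss is at most $(1+\varepsilon)\mathcal C+\varepsilon T$ on every fixed stream needs $S\ge T^{-2\delta}/(4\varepsilon^2)$.*

In the setting of Theorem 2.1, with $\varepsilon=T^{-a}$ for a fixed $a\in(0,1/2)$, this matches Theorem 3.1 up to $T^{o(1)}$.

### 4.1 NOISY PARITIES WITH BOUNDED MEMORY

For $s,z\in\mathbb F_2^b$, write $\chi_s(z)=(-1)^{\langle s,z\rangle}$ and $\hat f(s)=\mathbb E_z[f(z)\chi_s(z)]$. A *parity sample* with secret $s$ and bias $\rho\in[0,1]$ is a pair $(z,y)$, where $z$ is uniform and $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid z]=\rho\chi_s(z)$. The next theorem says that a small state cannot even specify a function that correlates with the secret parity.

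**Theorem 4.3.** *Let $T\ge2$, let $q\ge2$ be even, and let $b\ge4q^2\log_2(qT)$. Draw $s$ uniformly from $\mathbb F_2^b$ and give independent parity samples to a deterministic $S$-bit streaming algorithm, whose transitions may depend on time. Associate any function $f_m:\mathbb F_2^b\to[-1,1]$ with each state $m$. Then for every $0\le t\le T$,*

$$\mathbb E\,\big|\hat f_{M_t}(s)\big|\le2^{1-b/2}+11T^2\big(4q\rho\sqrt{S+b}\big)^q.$$

We work under the *null law*, in which $s$ and all the $z_t,y_t$ are independent and uniform. Write $\mathbb E_0$ for its expectation and $\|\cdot\|_r$ for its $L^r$ norms. With $h_t=y_t\chi_s(z_t)$, the true law has density $\prod_t(1+\rho h_t)$ with respect to the null law.

Let $\mathsf e_j$ be the elementary symmetric polynomial of degree $j$. For an interval of rounds $I=(t_0,t_1]\subseteq(0,T]$, define

$$D_{I,j}=\rho^j\,\mathbb E_0\big[\mathsf e_j\big((h_t)_{t\in I}\big)\,\big|\,s,M_{t_0},M_{t_1}\big],\qquad L_I=\sum_{j\ge0}D_{I,j},\qquad P_I=\sum_{j=0}^qD_{I,j}.$$

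Thus $L_I\ge0$ is the likelihood ratio of the algorithm's transition across $I$, and $P_I$ is its Taylor polynomial in $\rho$. Put $\lambda=2q\rho\sqrt{S+b}$. The two lemmas below assume the hypotheses of Theorem 4.3.

The first says that the low-degree terms behave as if the algorithm had kept about $S$ raw samples, however long $I$ is. It uses only the number of states.

**Lemma 4.4.** *For every $I$ and $1\le j\le q$, we have $\|D_{I,j}\|_q\le\lambda^j$.*

The number of final states cannot control the high-degree terms, since an offline algorithm with enough samples could find $s$ and store it. Here we use the fact that memory is also small at the midpoint of every interval.

**Lemma 4.5.** *If $\lambda\le1/2$, then $\|L_I-P_I\|_1\le11T^2(2\lambda)^q$ for every $I$.*

### 4.2 HIDING A PARITY IN THE WEIGHTS

Let $b=pg$, and split each $z\in\mathbb F_2^b$ into blocks $z^{(1)},\dots,z^{(p)}\in\mathbb F_2^g$. Set

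$$\beta=\frac{\kappa-1}{\kappa+1},\qquad\bar w=\frac{\kappa+1}{2\kappa},$$

so that $\bar w(1+\beta)=1$ and $\bar w(1-\beta)=1/\kappa$. We use $d_0=k(2+p2^{g+1})$ *active* coordinates. For each $c\in[k]$ these are:

- two *anchors* $(c,+1)$ and $(c,-1)$, both of weight $1$;
- a coordinate $(c,l,a,\sigma)$ for each $l\in[p]$, $a\in\mathbb F_2^g$ and $\sigma\in\{\pm1\}$, of weight $\bar w\big(1+\beta\sigma\chi_a(z^{(l)})\big)$.

All other coordinates have weight $1$. The two values of $\sigma$ give one weight of each kind, so

$$Z=\sum_{i\text{ active}}\frac1{w_i}=k\big(2+p2^g(1+\kappa)\big)$$

does not depend on $z$.

To turn a parity sample $(z,y)$ into a weighted row, use these weights and draw an active coordinate $i$ with probability $1/(w_iZ)$. If $i$ is an anchor $(c,\pm1)$, replace it by $(c,y)$. Output the basis vector $x=e_i$.

When $\rho=0$, all $k$-dimensional subspaces supported on the active coordinates have the same expected loss. The bias breaks this tie through one Fourier coefficient.

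**Lemma 4.6.** *For every subspace $V$ of dimension at most $k$ there is a function $f_V:\mathbb F_2^b\to[-1,1]$, not depending on $s$, such that under secret $s$,*

$$\mathbb E\,\ell(V;x,w)\ge\frac{d_0-k}{Z}-\frac{k\rho}{Z}\hat f_V(s).$$

*For every $s$ there is a $k$-dimensional subspace $V_s$ that attains equality and has $\hat f_{V_s}(s)\ge\frac12(\beta/6)^p$.*

The signal decays exponentially in the number of blocks $p$, while the parity has length $pg$. Taking $g$ to be a large constant makes the parity long enough for Theorem 4.3 at the cost of only a small power of $T$ in the signal.

## A RELATED WORK

**Low-rank approximation.** Offline WLRA is NP-hard (Gillis & Glineur, 2011). Razenshteyn et al. (2016) give algorithms for structured weights, and Woodruff & Yasuda (2024) bound the communication needed to describe a solution in terms of the rank of the weight matrix. The closest works on the online problem are ASP and Gogate et al. (2026). The lower bound in ASP concerns running time and depends on offline hardness. Ours concerns memory and needs no complexity assumption.

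Our upper bound is assembled from known ideas. The pairing of coresets with MWUA comes from Cohen-Addad et al. (2021) and ASP. Online leverage score sampling is due to Cohen et al. (2016), and was extended to low-rank approximation by Braverman et al. (2020). Importance-weighted updates on sampled rounds appear in Cesa-Bianchi et al. (2005).

**Online learning with experts.** For $N$ unstructured experts and oblivious losses, regret in the memory-limited regime scales as $\sqrt{NT/S}$ up to logarithms (Srinivas et al., 2022; Peng & Rubinstein, 2023). That lower bound uses an independent loss for each expert in each round. It does not transfer to our setting, where a row of the hard stream has a description of $O(\log(kT))$ bits.

**Learning with bounded memory.** Raz (2016) proved that learning a parity of length $b$ needs $\Omega(b^2)$ bits or exponentially many samples. Garg et al. (2021) raised the memory bound to $\Omega(b^2/\rho)$ for bias $\rho$, and conjectured $\Omega(b^2/\rho^2)$. In our construction, a bound linear in $1/\rho$ corresponds to regret $T/S$ rather than $T/\sqrt S$. Theorem 4.3 is stronger than their result in the bias, and weaker in $b$ and in the number of samples. Dagan & Shamir (2018) prove related tradeoffs when the bias is polynomially small in the number of hypotheses.

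Our proof borrows the use of hypercontractivity against short messages (Gavinsky et al., 2007) and the idea of truncating a likelihood ratio at low degree (Hopkins, 2018). Lemma 4.5 shows that, for our streaming problem, the truncation loses almost nothing.

## B PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and use bold letters for matrices. For a weight vector $w$, let $\mathbf W=\operatorname{diag}(w)$ and $\|x\|_w^2=x^\top\mathbf Wx$. We assume $T\ge2$ and $k<d$.

**Standard facts.** We use four published results.

1. (Bonami, 1970.) A polynomial $F$ of degree $j$ in independent uniform signs satisfies $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for $q\ge2$.
2. (Mitzenmacher & Upfal, 2005, Theorem 4.4.) A sum $X$ of independent Bernoulli variables with $\mathbb EX\le B$ satisfies $\Pr[X\ge6B]\le2^{-6B}$.
3. (See Arora et al., 2012.) With $N$ experts and losses in $[0,1]$, exponential weighting of cumulative losses has expected regret $O(\sqrt{T\ln N})$.
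4. (Nie et al., 2013.) If $T\ge k$ and $k\le d/2$, every rank-$k$ learner has expected regret $\Omega(\sqrt{kT})$ on some fixed unweighted stream, whatever its memory.

**Discretization.** The following lemma lets us work with finite precision and finitely many experts.

**Lemma B.1.** *Rows and weights can be rounded to dyadic numbers with $O(\Lambda)$ bits, within their allowed ranges, so that every subspace's loss changes by at most $1/T$ per round. There is also a set $\mathcal N$ of $k$-dimensional subspaces with $\ln|\mathcal N|=O(kd\Lambda)$ such that every $k$-dimensional subspace has a representative in $\mathcal N$ whose loss is within $1/T$ of its own on every weighted row.*

*Proof.* Round the entries of $x$ toward zero, and those of $w$ upward, to multiples of $2^{-m}$. The function $\sqrt\ell$ is at most $1$ and is $1$-Lipschitz in $x$. Each weight grows by a factor of at most $1+\kappa2^{-m}$. So the loss changes by at most $(2\sqrt d+\kappa)2^{-m}$, and $m=O(\Lambda)$ suffices.

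Let $\mathbf U,\mathbf U'\in\mathbb R^{d\times k}$ have orthonormal columns, and let $\mathbf Ua$ be the best reconstruction of $x$ from $\mathbf U$. Since $\|\mathbf Ua\|_w\le\|x\|_w\le1$, we have $\|a\|_2\le\sqrt\kappa$. Reconstructing with $\mathbf U'a$ increases the weighted distance by at most $\sqrt\kappa\|\mathbf U-\mathbf U'\|_F$. By symmetry, the two losses differ by at most $2\sqrt\kappa\|\mathbf U-\mathbf U'\|_F$.

Take a maximal $\nu$-separated set of such matrices, with $\nu=1/(2\sqrt\kappa T)$. By a volume comparison, it has at most $(1+2\sqrt k/\nu)^{kd}$ elements. Their column spans form $\mathcal N$. $\square$

## C MISSING PROOFS

### C.1 ALGORITHM

*Proof of Lemma 3.2.* Let $a_t=x_t^\top(\mathbf I+\mathbf G)^{-1}x_t$, with $\mathbf G$ taken before the update in round $t$. By Cauchy–Schwarz, $x_tx_t^\top\preceq a_t(\mathbf I+\mathbf G)$. For live $V$, this gives

$$\ell_t(V)\le\|(\mathbf I-\mathbf P_V)x_t\|_2^2\le a_t\big(d+u(V)\big)\le Ka_t.$$

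Since also $\ell_t(V)\le1$, the first claim follows.

Next, $\min\{1,Ka_t\}\le K\min\{1,a_t\}\le2K\ln(1+a_t)$. By the matrix determinant lemma, the sum of $\ln(1+a_t)$ over a phase equals the final value of $\ln\det(\mathbf I+\mathbf G)$, which is at most $d\ln(1+T)$. Rounding the probabilities adds at most $1$ in total. $\square$

*Proof of Lemma 3.3.* Evaluate $u$ after the last row of $J$, before any reset. For every $V$,

$$u(V)/\kappa\le\sum_{t\in J}\ell_t(V)\le u(V).$$

If the phase ended in line 9, then $\mathcal C_J\ge\theta/\kappa=\Delta/\eta^2$.

In every phase, $\min_{\mathcal N}u\le\theta+1$, so $\mathcal C_J\le\theta+1$. A subspace $V_J$ attaining $\mathcal C_J$ therefore has $u(V_J)\le\kappa(\theta+1)$ and stays live throughout the phase.

Let $\tilde\ell_t=\ell_t/\pi_t$ if row $t$ is kept, and $\tilde\ell_t=0$ otherwise. By Lemma 3.2, $\tilde\ell_t$ takes values in $[0,1]$ on live subspaces. Let $p_t$ be the distribution in line 4, and let $\Phi_t$ be its normalizing sum. Within a phase the live set only shrinks. Convexity of the exponential therefore gives

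$$\Phi_{t+1}\le\Phi_t\big(1-(1-e^{-\eta})\langle p_t,\tilde\ell_t\rangle\big),$$

where the last $\Phi_{t+1}$ of the phase is computed before the reset. The potential starts at most $e^\Delta$ and ends at least $\exp(-\eta\sum_{t\in J}\tilde\ell_t(V_J))$. Hence

$$(1-e^{-\eta})\sum_{t\in J}\langle p_t,\tilde\ell_t\rangle\le\Delta+\eta\sum_{t\in J}\tilde\ell_t(V_J).$$

Given the past, $\tilde\ell_t$ is an unbiased estimate of $\ell_t$, and $V_J$ is not random. Take expectations and use $\eta/(1-e^{-\eta})\le1+\eta$. $\square$

*Proof of Theorem 3.1.* In every phase but the last, $\Delta/\eta\le\eta\mathcal C_J$. Summing Lemma 3.3 bounds the expected loss without the cap by

$$(1+\eta)^2\sum_J\mathcal C_J+2\Delta/\eta.$$

We have $(1+\eta)^2\le1+\varepsilon$. By Lemma B.1, $\sum_J\mathcal C_J\le\mathcal C+2$, and undoing the rounding adds at most $1$ to the learner's loss.

By Lemma 3.2 and Fact 2, a given phase reaches the cap with probability at most $2^{-6B}\le T^{-2}$. There are at most $T$ phases, so the cap adds at most $1$ to the expected loss.

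The matrix $\mathbf G$ takes $O(d^2\Lambda)$ bits. The list $\mathcal Q$ has $O(B)=O(\kappa^2kd^2\Lambda^2/\varepsilon^2)$ entries of $O(d\Lambda)$ bits each. $\square$

*Proof of Corollary 3.4.* Run Algorithm 1 with $\varepsilon=1/d$, and play $V_t+\operatorname{span}(e_i)$ for a fresh uniform $i\in[d]$. Let $r$ be the optimal residual of $x_t$ with respect to $V_t$. The extra direction can cancel $r_i$, which saves $w_{t,i}r_i^2$. The expected loss in the round is thus at most $(1-1/d)\ell_t(V_t)$. Apply Theorem 3.1 and $(1-1/d)(1+1/d)\le1$. $\square$

*Proof of Proposition 3.5.* Let $\mathbf U$ be an orthonormal basis of $V$. The least-squares formula and the Neumann series for $(\mathbf U^\top\mathbf W\mathbf U)^{-1}$ give

$$\ell(V;x,w)=x^\top\mathbf Wx-\sum_{j\ge0}x^\top\mathbf W\mathbf U\big(\mathbf U^\top(\mathbf I-\mathbf W)\mathbf U\big)^j\mathbf U^\top\mathbf Wx.$$

The $j$th term lies in $[0,(1-1/\kappa)^j]$. Keeping the terms with $j<n$ yields a surrogate loss in $[0,1]$ with error at most $\kappa e^{-n/\kappa}\le1/T$.

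The surrogate is a polynomial of degree at most $2n$ in the $kd$ entries of $\mathbf U$. Store the coefficients of its sum over past rounds. There are at most $\binom{kd+2n}{kd}$ of them, and for rounded inputs each is a dyadic number with $O(n\Lambda)$ bits. They determine the cumulative surrogate loss of every element of $\mathcal N$, so Fact 3 and Lemma B.1 give the regret bound.

Finally, $\ln\binom{kd+2n}{kd}\le kd\ln\big(e(1+2n/(kd))\big)$, which is $o(n)$ when $kd=o(n)$. $\square$

### C.2 NOISY PARITIES WITH BOUNDED MEMORY

*Proof of Lemma 4.4.* Let $Y=(M_{t_0},M_{t_1})$, which takes at most $2^{2S}$ values. Under the null law, draw $Y$, and then draw $q$ conditionally independent copies $(z^i_t,y^i_t)_{t\in I}$, $i\in[q]$, of the samples in $I$. Each copy on its own is uniformly distributed. The secret $s$ is independent of $Y$ and of all the copies.

Let $N$ count the tuples $(A_1,\dots,A_q)$ of $j$-element subsets of $I$ with $\sum_i\sum_{t\in A_i}z_t^i=0$. Since $q$ is even,

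$$\|D_{I,j}\|_q^q=\rho^{jq}\,\mathbb E\prod_{i=1}^q\mathsf e_j\big((y_t^i\chi_s(z_t^i))_{t\in I}\big)\le\rho^{jq}\,\mathbb EN.\tag{1}$$

For the inequality, expand the product and average over $s$. A tuple contributes $\pm1$ if it is counted by $N$, and $0$ otherwise.

Call a nonempty set $A\subseteq[q]\times I$ a *relation* if $|A|\le q^2$ and $\sum_{(i,t)\in A}z_t^i=0$. The number of nonempty sets of size at most $q^2$ is at most $H=(qT)^{q^2}$. We also have $N\le H$. The hypothesis on $b$ gives $2^b\ge H^4$ and $b\ge8q^2$. Let $\Omega$ be the union of all relations. We exclude two events.

*Event $\mathcal E_1$: some relation lies inside a single copy.* Each copy is uniform, so $\Pr[\mathcal E_1]\le H2^{-b}$.

*Event $\mathcal E_2$: $|\Omega|>q(S+b)$.* Put $r=\lceil2q(2S+b)/b\rceil$. Then $r\le6q(S+b)/b$, so $q^2r\le q(S+b)$. On $\mathcal E_2$ we can therefore choose $r$ relations in sequence, each containing an index that lies in none of the earlier ones. Their indicator vectors are linearly independent over $\mathbb F_2$.

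If the copies were fully independent, a fixed list of $r$ linearly independent sets would all have sum zero with probability $2^{-br}$. The probability $\xi$ of $\mathcal E_2$ under full independence thus satisfies

$$\xi\le(H2^{-b})^r\le2^{-br/2}.$$

Now let $m$ be a value of $Y$ with probability $\alpha_m>0$. Given $Y=m$, each copy has density at most $1/\alpha_m$ with respect to the uniform law. Hence

$$\Pr[\mathcal E_2,\,Y=m]\le\alpha_m\min\{1,\alpha_m^{-q}\xi\}\le\alpha_m(\alpha_m^{-q}\xi)^{1/q}=\xi^{1/q}.$$

Summing over $m$ gives $\Pr[\mathcal E_2]\le2^{2S-br/(2q)}\le2^{-b}$. Together, the two events contribute at most $H(H+1)2^{-b}\le1$ to $\mathbb EN$.

Fix copies for which neither event occurs, and let $\Omega_i=\{t:(i,t)\in\Omega\}$. A tuple counted by $N$ forms a relation of size $jq\le q^2$, so it has $A_i\subseteq\Omega_i$ for every $i$. Consequently,

$$N=\mathbb E_s\prod_{i=1}^qF_i(s),\qquad F_i(s)=\mathsf e_j\big((\chi_s(z_t^i))_{t\in\Omega_i}\big).$$

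Copy $i$ contains no relation, so its signs $\chi_s(z_t^i)$ are $q^2$-wise independent and uniform as functions of $s$. The polynomial $F_i^q$ has degree at most $q^2$ in these signs. Its mean is therefore the same as for fully independent signs, and Fact 1 gives

$$(\mathbb E_sF_i^q)^{1/q}\le(q-1)^{j/2}\binom{|\Omega_i|}{j}^{1/2}\le(q|\Omega|)^{j/2}\le\big(q\sqrt{S+b}\big)^j.$$

By Hölder's inequality, $N\le(q\sqrt{S+b})^{jq}$ outside the two events. Thus

$$\mathbb EN\le\big(q\sqrt{S+b}\big)^{jq}+1\le\big(2q\sqrt{S+b}\big)^{jq},$$

and (1) completes the proof. $\square$

*Proof of Lemma 4.5.* Put $\mu=2\lambda$ and $R_I=L_I-P_I$. Split $I=(t_0,t_2]$ into $I_1=(t_0,t_1]$ and $I_2=(t_1,t_2]$. We abbreviate the subscripts $I_1,I_2$ to $1,2$.

The event $\{M_{t_0}=m_0,\ M_{t_1}=m_1,\ M_{t_2}=m_2\}$ is the intersection of three conditions on disjoint groups of samples:

- the first $t_0$ samples lead to $m_0$;
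- the samples in $I_1$ lead from $m_0$ to $m_1$;
- the samples in $I_2$ lead from $m_1$ to $m_2$.

So under the null law, given $s$ and the three states, the two blocks are independent, and the law of each depends only on its own endpoint states. With $\mathcal F=\sigma(s,M_{t_0},M_{t_2})$, it follows that

$$D_{I,j}=\sum_{j_1+j_2=j}\mathbb E_0[D_{1,j_1}D_{2,j_2}\mid\mathcal F].$$

It also follows that

$$L_2\ge0,\qquad\mathbb E_0[L_2\mid s,M_{t_0},M_{t_1}]=1.\tag{2}$$

Summing over $j$ gives $L_I=\mathbb E_0[L_1L_2\mid\mathcal F]$ and $P_I=\mathbb E_0[P_1P_2-X\mid\mathcal F]$, where

$$X=\sum_{\substack{1\le j_1,j_2\le q\\ j_1+j_2>q}}D_{1,j_1}D_{2,j_2}.$$

Subtracting,

$$R_I=\mathbb E_0[R_1L_2+P_1R_2+X\mid\mathcal F].\tag{3}$$

We bound the three terms in $L^1$.

First, $R_1$ is a function of $(s,M_{t_0},M_{t_1})$, so (2) gives $\|R_1L_2\|_1=\|R_1\|_1$.

Second, let $Q_i=|P_i-1|$. By Lemma 4.4, $\|Q_i\|_q\le\sum_{j\ge1}\lambda^j\le\mu$. Separating the cases $Q_1\le1$ and $Q_1>1$, and using $|R_2|\le L_2+1+Q_2$, we obtain

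$$|P_1R_2|\le2|R_2|+2Q_1\mathbf 1_{\{Q_1>1\}}(L_2+1+Q_2)\le2|R_2|+2Q_1^q(L_2+1)+2Q_1^{q-1}Q_2.$$

By (2) and Hölder's inequality, $\|P_1R_2\|_1\le2\|R_2\|_1+6\mu^q$.

Third, Cauchy–Schwarz and Lemma 4.4 give $\|X\|_1\le q\sum_{j>q}\lambda^j\le q\lambda^q\le\mu^q$.

Conditional expectation does not increase the $L^1$ norm, so (3) yields

$$\|R_I\|_1\le\|R_1\|_1+2\|R_2\|_1+7\mu^q.$$

Let $a_h$ be the maximum of $\|R_I\|_1$ over intervals of length at most $2^h$. Then $a_0=0$ and $a_{h+1}\le3a_h+7\mu^q$, so $a_h\le\frac72\,3^h\mu^q$. For $h=\lceil\log_2T\rceil$ we have $3^h\le3T^2$, which proves the lemma. $\square$

*Proof of Theorem 4.3.* If $\lambda>1/2$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise, let $I=(0,t]$ and $\psi=|\hat f_{M_t}(s)|\le1$.

Under the null law, $s$ is independent of $M_t$, so Parseval's identity gives $\|\psi\|_2\le2^{-b/2}$. Lemma 4.4 gives $\|P_I\|_2\le2$. Since $\psi$ is a function of $(s,M_t)$, a change of measure and Lemma 4.5 give

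$$\mathbb E\psi=\mathbb E_0[L_I\psi]\le\|P_I\|_2\|\psi\|_2+\|L_I-P_I\|_1\le2^{1-b/2}+11T^2(2\lambda)^q.\qquad\square$$

### C.3 LOWER BOUND

*Proof of Lemma 4.6.* Fix $z$. Let $\tau_i\in[0,1]$ be the $i$th diagonal entry of the orthogonal projector onto $\mathbf W^{1/2}V$. Then

$$\ell(V;e_i,w)=\operatorname{dist}\big(\sqrt{w_i}\,e_i,\ \mathbf W^{1/2}V\big)^2=w_i(1-\tau_i).$$

Define

$$f_V(z)=\frac1k\sum_{c=1}^k\big(\tau_{(c,+1)}-\tau_{(c,-1)}\big)\in[-1,1].$$

Given $z$, the anchor $(c,\pm1)$ is output with probability $(1\pm\rho\chi_s(z))/Z$. Every other active coordinate $i$ is output with probability $1/(w_iZ)$. Therefore

$$\mathbb E[\ell(V;x,w)\mid z]=\frac1Z\sum_{i\text{ active}}(1-\tau_i)-\frac{k\rho}{Z}\chi_s(z)f_V(z).$$

The active $\tau_i$ sum to at most $k$, with equality if $V$ has dimension $k$ and is supported on the active coordinates. Averaging over $z$ proves the inequality.

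To construct $V_s$, let $A=\{l:s^{(l)}\ne0\}$ and $n=|A|\le p$. If $n=0$, take the span of the vectors $e_{(c,+1)}$. Then $f_{V_s}\equiv1$ and $\hat f_{V_s}(0)=1$. Otherwise, let $V_s$ be spanned by

$$v_c=e_{(c,+1)}+\frac1{\sqrt{n\bar w}}\sum_{l\in A}e_{(c,l,s^{(l)},-1)},\qquad c\in[k].$$

These vectors have disjoint supports in the active coordinates, so equality holds.

The signs $\xi_l=\chi_{s^{(l)}}(z^{(l)})$, $l\in A$, are independent and uniform, and their product is $\chi_s(z)$. Let $\bar\xi$ be their average. Then $\|v_c\|_w^2=2-\beta\bar\xi$, so

$$f_{V_s}(z)=\frac1{2-\beta\bar\xi}=\frac12\sum_{j\ge0}\Big(\frac\beta2\Big)^j\bar\xi^{\,j}.$$

Every monomial in independent uniform signs has mean $0$ or $1$. Hence $\mathbb E[\bar\xi^{\,j}\prod_{l\in A}\xi_l]\ge0$ for all $j$. For $j=n$ this expectation equals $n!/n^n\ge e^{-n}$. Thus

$$\hat f_{V_s}(s)\ge\frac12\Big(\frac\beta{2e}\Big)^n\ge\frac12\Big(\frac\beta6\Big)^p.\qquad\square$$

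*Proof of Theorem 4.1.* Choose an even integer $q\ge12/\delta$ and an integer $g\ge32q^2\log_2(6/\beta)/\delta$, both depending only on $\kappa$ and $\delta$. For $T\ge q$, set

$$p=\Big\lceil\frac{8q^2\log_2T}{g}\Big\rceil,\qquad b=pg,\qquad\rho=\frac{T^{-\delta/4}}{4q\sqrt{S+b}}.$$

Then $b\ge4q^2\log_2(qT)$. Each of $b$, $d_0/k$ and $Z/k$ is $O_{\kappa,\delta}(\log T)$. In particular, the construction fits in dimension $d$ once $C$ is large enough. The choice of $g$ ensures that

$$\frac12\Big(\frac\beta6\Big)^p\ge\frac\beta{12}\,T^{-\delta/4}.\tag{4}$$

Draw $s$ uniformly, and generate the stream from independent parity samples as in Section 4.2. The coordinate in each round can be drawn using an independent uniform number in $[0,1]$.

Condition on these numbers and on the learner's tape. The learner becomes a deterministic $S$-bit algorithm on parity samples, and $V_t$ becomes a function of $M_{t-1}$. Apply Theorem 4.3 with the functions from Lemma 4.6, and then remove the conditioning. For every $t$,

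$$\mathbb E\,\big|\hat f_{V_t}(s)\big|\le2^{1-b/2}+11T^{2-\delta q/4}\le\frac{13}T.\tag{5}$$

Given $s$, the weighted row in round $t$ is independent of $V_t$. Lemma 4.6, together with (4) and (5), gives

$$\mathbb E\big[\ell_t(V_t)-\ell_t(V_s)\big]\ge\frac{k\rho}Z\Big(\frac\beta{12}\,T^{-\delta/4}-\frac{13}T\Big).$$

Sum over $t$, and use $\mathcal C\le\sum_t\ell_t(V_s)$ and $S+b\le(1+b)S$. For a constant $c=c(\kappa,\delta)>0$ and all $T\ge T_0(\kappa,\delta)$,

$$\mathbb E[\mathrm{Regret}_T]\ge\frac{c\,T^{1-\delta/2}}{\sqrt S\,\log^{3/2}T}\ge\frac{T^{1-\delta}}{\sqrt S}.$$

Some fixed secret attains at least this average, and for that secret the stream is i.i.d. $\square$

### C.4 THE MEMORY–REGRET TRADEOFF

*Proof of Theorem 2.1.* Write $S'=\min\{S,T\}$.

For the lower bound, fix $\delta\in(0,1)$. Since $d/\log T\to\infty$, Theorem 4.1 applies for all large $T$. Averaging over its random stream gives a fixed stream with at least the same expected regret. So $\mathcal R(T,S)\ge T^{1-\delta}/\sqrt{S'}$ when $S\le T$. When $S>T$, Fact 4 gives $\mathcal R(T,S)=\Omega(\sqrt T)=\Omega(T/\sqrt{S'})$. As $\delta$ is arbitrary, the lower bound follows.

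For the upper bound, choose $A\ge1$ with $A=O(\kappa^2kd^3\Lambda^3)=T^{o(1)}$ such that Algorithm 1 uses at most $A/\varepsilon^2$ bits. If $S'<A$, the trivial regret bound $T$ is at most $\sqrt A\,T/\sqrt{S'}$. Otherwise, run Algorithm 1 with $\varepsilon=\sqrt{A/S'}$. It uses at most $S$ bits. Since $\mathcal C\le T$ and $1/\varepsilon\le\sqrt{S'}\le T/\sqrt{S'}$, Theorem 3.1 bounds its expected regret by

$$\varepsilon T+O(kd\Lambda/\varepsilon)\le\big(\sqrt A+O(kd\Lambda)\big)\frac{T}{\sqrt{S'}}=\frac{T^{1+o(1)}}{\sqrt{S'}}.\qquad\square$$
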